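# Best-of-N Ascent Can Lock Itself Out: A Sharp Regret Threshold for Bayesian Optimization in Language Space

Claude

*Autonomous unpublished manuscript*

## Abstract

TextBO improves a prompt by repeatedly sampling $N$ local edits and keeping the one that a noisy critic scores highest. Each step resembles ascent on the Upper Confidence Bound (UCB), which suggests that the loop shares UCB's regret guarantees. We ask how fast $N$ must grow for this to hold, and answer the question on finite prompt spaces with a calibrated critic. With $N_t=t^{c}$ candidates at iteration $t$, every instance has an explicit critical exponent $c^\star$. Almost surely, regret is logarithmic if $c>c^\star$, and polynomial infinitely often if $c<c^\star$. No exponent suffices for all instances: for every $c$, there is a four-prompt instance whose expected regret is not sublinear. The cause is that rare lucky scores oversample the neighbors of the best prompt, which then block the way back to it. Local search is not at fault. Exact UCB hill climbing, tuned to the evaluation budget, attains the Lai–Robbins constant on every connected edit graph, however many local optima there are. A plurality vote among independent Best-of-N selections attains the same constant.

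## 1 Introduction

### 1.1 Best-of-N Ascent for Evaluation-Efficient Search

A firm can generate an advertisement in seconds, but learning how customers respond takes an experiment. It is therefore attractive to spend generations in order to save evaluations.

TextBO (Kang and Yoganarasimhan, 2025) makes this trade. Between two evaluations it takes $G$ steps, each of which samples $N$ edits and moves to the critic's favorite. Its authors model the critic's score as $\mu+\sigma\xi$, with $\xi$ standard normal. They relate one step to ascent on $\mu+\beta_N\sigma$, where $\beta_N\sim\sqrt{2\ln N}$, and infer that the whole procedure has the sublinear regret of UCB Bayesian Optimization.

### 1.2 Research Agenda and Challenges

The usual UCB weight $\beta_t^2=2c\ln t$ corresponds to about $t^c$ candidates. We ask: *which exponents $c$ make iterated Best-of-N ascent evaluation-efficient?*

**Challenges.** A one-step approximation cannot settle this, for two reasons. First, UCB theory concerns global maximizers of the acquisition function, whereas a few local steps may not reach even a local maximizer. Second, selection errors feed back into the search. An unlikely step causes an evaluation, and that evaluation changes the function that later steps climb.

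### 1.3 Threshold, Algorithm, and Case Study

**Theory.** The answer depends on one number $\kappa\ge1$. It measures how poor the gateway to the optimum is, relative to the best prompt beyond that gateway. Theorem 1 locates the transition at
$$c^\star=\frac{(\kappa-1)^2}{2\kappa-1}.$$

**Algorithm.** Voting among several independent selections removes the transition (Theorem 2). With a known budget, it gives asymptotically optimal expected regret (Theorem 3).

**Case study.** On a path with values $(0.8,0,0,1)$, the natural choice $N_t=t$ has linear regret infinitely often, even with an exact Bayesian critic (Theorem 4).

### 1.4 Contributions

First, we determine the critical number of candidates for every finite landscape and every $G$, with exact sampling constants above the threshold. Second, we show that agreement with UCB in a single step does not imply sublinear regret. Third, we show that myopic UCB ascent is globally optimal without unimodality, and that this guarantee can be recovered from Best-of-N selections alone.

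## 2 Related Literature

The theory of Best-of-N mostly concerns a single selection (Beirami et al., 2024; Sriraman and Block, 2026). Li (2026) treats iterated noisy selection as a Markov chain with a tilted stationary law. In our setting the noise scale is a posterior uncertainty, so the search changes its own transition law. Producing optimism by maximizing over posterior samples is an older idea (Asmuth et al., 2009).

For inexact acquisition maximization, Kim, Liu and Chen (2025) bound regret through the accumulated shortfall from the global maximum. They show that $t$ candidates drawn from the whole domain give sublinear regret. Our candidates are local, and we assume no bound on that shortfall.

Among bandit methods on graphs, local search is asymptotically optimal under unimodality (Combes and Proutiere, 2014). For arbitrary rewards, Zhang, Johansson and Li (2022) obtain regret $O(K\ln T/\Delta_{\min})$ by planning shortest paths in a known graph on $K$ vertices. They use the myopic rule, "Local UCB," as an experimental baseline. Chakraborty et al. (2026) obtain $O(K\ln(KT)/\Delta_{\min}^2)$ on randomly changing graphs by random-walk exploration. Theorem 3 shows that on a fixed graph the myopic rule, suitably tuned, already has the optimal constant of Lai and Robbins (1985).

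The idea that a greedy walk escapes local traps by wearing them down appears in real-time search (Korf, 1990; Koenig, Szymanski and Liu, 2001) and in metadynamics (Laio and Parrinello, 2002). Our propagation argument is in that spirit. To our knowledge, the lock-out mechanism and its threshold are new.

## 3 Problem Definition

Let $\Pi$ be a set of $K\ge2$ prompts. An element may stand for a class of paraphrases. The objective $J:\Pi\to[0,1]$ has a unique maximizer $x^\star$, with value $J^\star$. Write $\Delta_x=J^\star-J(x)$, and let $\Delta_{\min}$ be the smallest positive gap. Evaluating $x$ returns $J(x)$ plus noise. At each prompt the noise is i.i.d., centered, 1-sub-Gaussian, and independent of all other randomness.

An edit turns $x$ into $z$ with probability $Q(x,z)$. Put $\mathcal N(x)=\{z:Q(x,z)>0\}$. Let $n_t(x)$ count the evaluations of $x$ before iteration $t$. From the history, the critic forms a mean $\mu_t$ and an uncertainty $\sigma_t$.

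**Definition 1 (Best-of-N ascent).** Fix $G\ge1$ and $\pi_0\in\Pi$. Iteration $t$ starts at $\pi_{t-1}$, takes $G$ steps, and evaluates the prompt $\pi_t$ that it reaches. A step from $x$ draws $z_1,\dots,z_{N_t}$ independently from $Q(x,\cdot)$ and moves to the candidate with the largest score
$$Y_i=\mu_t(z_i)+\sigma_t(z_i)\xi_i ,$$
where the $\xi_i$ are fresh independent standard normals.

This is one TextBO trajectory under the score model and ideal selection oracle of its authors. We omit their rollback of non-improving evaluations, because it rules out a general regret bound for a simpler reason. On a path, $G$ consecutive prompts that always score below $\pi_0$ make everything behind them unreachable.

**Optimization objective.** We study the cumulative regret $R_T=\sum_{t\le T}\Delta_{\pi_t}$.

## 4 Our Approach: Recasting Best-of-N Ascent as a Self-Interacting Walk

**Exact UCB ascent.** Let $\bar F$ be the standard normal tail, and define $\beta_t$ by $\bar F(\beta_t)=1/N_t$. The acquisition function is $A_t=\mu_t+\beta_t\sigma_t$. *Exact ascent* is Definition 1 with each step moving to a maximizer of $A_t$ on $\mathcal N(x)$.

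**Levels.** We track a noiseless, truncated version of $A_t$, called the *level*:
$$V_t(x)=\min\Big\{J(x)+\frac{\beta_t}{\sqrt{n_t(x)+1}},\;2\Big\}.$$
Evaluations lower levels, and the growth of $\beta_t$ slowly raises them. A step $x\to x'$ is *$\eta$-good* if $V_t(x')\ge\max_{\mathcal N(x)}V_t-\eta$.

**Why local ascent works globally.** Suppose a prompt is evaluated while one of its neighbors has a much higher level. A good step then jumps up. To come back down through good steps, the walk must lower some other level by a constant, and this can happen only rarely. Hence no level sinks far below those of its neighbors. Since $V_t(x^\star)\ge J^\star$, optimism spreads from $x^\star$ across the graph.

## 5 Best-of-N Ascent and Theory

### 5.1 Intuitive Explanation

From $x^\star$, a neighbor $y$ wins a step with probability roughly $N_te^{-n_t(y)\Delta_y^2/2}$. It keeps being evaluated until this probability is about $1/t$. Thus
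$$n_t(y)\approx \frac{2\ln(tN_t)}{\Delta_y^2},$$
whereas exact ascent would stop at $2\ln N_t/\Delta_y^2$. The surplus leaves the level of $y$ a constant below $J^\star$, so the optimum is surrounded by a *moat*.

More distant prompts are rarely proposed, so they do not win by luck. Their levels rise until they draw the walk across the moat. The walk then lowers the region it has entered. If that region falls to the level of the moat, the walk returns. But a level never falls below the prompt's true value. If some true value in the region exceeds the moat, the walk is locked out.

### 5.2 Rigorous Derivation

**Assumption 1 (Edit graph).** We have $x\in\mathcal N(x)$ for all $x$, and $z\in\mathcal N(x)$ if and only if $x\in\mathcal N(z)$. The resulting graph is connected.

**Assumption 2 (Calibrated critic).** There are constants $0<s_1\le s_2$ with $n_t(x)+s_1\le\sigma_t(x)^{-2}\le n_t(x)+s_2$. Almost surely, $\max_x|\mu_t(x)-J(x)|/\sigma_t(x)=o(\sqrt{\ln t})$.

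**Assumption 3 (Candidate schedule).** The sequence $N_t\ge3$ is deterministic and nondecreasing, and $\ln N_t/\ln t\to c\in(0,\infty)$.

**Lemma 1 (Gaussian process critics).** Under any sampling rule, Assumption 2 holds for the Gaussian process posterior with any positive definite prior covariance and unit noise variance.

The *moat* is $M=\mathcal N(x^\star)\setminus\{x^\star\}$. A *basin* $C$ is a connected component of $\Pi\setminus\mathcal N(x^\star)$, and $\partial C$ is the set of moat prompts adjacent to $C$. Define
$$\kappa=\max\Big\{1,\ \max_C\frac{\min_{y\in\partial C}\Delta_y}{\min_{x\in C}\Delta_x}\Big\},\qquad c^\star=\frac{(\kappa-1)^2}{2\kappa-1},$$
with $\kappa=1$ if there are no basins. Also put
$$\rho=\sqrt{\frac c{1+c}},\qquad m_y=J^\star-(1-\rho)\Delta_y,\qquad m_C=\max_{y\in\partial C}m_y .$$
The inequality $c>c^\star$ is equivalent to $(1-\rho)\kappa<1$, that is, to $m_C>\max_CJ$ for every basin. Likewise, $c<c^\star$ means that $m_C<\max_CJ$ for some basin.

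**Theorem 1 (Sharp threshold).** Under Assumptions 1–3, the following hold almost surely for every $G\ge1$ and every $\pi_0$.

(a) If $c>c^\star$, then $R_T=\Theta(\ln T)$. More precisely, for $y\in M$ and for $x$ in a basin $C$,
$$\lim_{T\to\infty}\frac{n_T(y)}{\ln T}=\frac{2(1+c)}{\Delta_y^2},\qquad \limsup_{T\to\infty}\frac{n_T(x)}{\ln T}=\frac{2c}{(m_C-J(x))^2}.$$

(b) If $c<c^\star$, then $\limsup_{T\to\infty}\ln R_T/\ln T>0$.

All proofs are in Appendix A. The threshold depends on neither $G$ nor the prior, so more gradient steps cannot make up for too few candidates. If every suboptimal prompt has a strictly better neighbor, then $c^\star=0$. A nearly optimal prompt behind a poor gateway gives $c^\star\approx\kappa/2$, which can be arbitrarily large.

## 6 Voted Best-of-N Algorithm

The moat is dug by single lucky scores. A vote suppresses them without changing the exploration weight, and it needs no access to $\mu_t$ or $\sigma_t$.

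> **Algorithm 1 (Voted ascent).** In iteration $t$:
> 1. Set $x\leftarrow\pi_{t-1}$.
> 2. Repeat $G$ times: run $k_t$ independent Best-of-$N_t$ selections from $x$, and replace $x$ by a most frequent winner.
> 3. Evaluate $\pi_t=x$ and update the critic.

**Theorem 2 (No threshold).** Under Assumptions 1–3, consider exact ascent, or voted ascent with any $k_t\to\infty$. Almost surely, $\limsup_T n_T(x)/\ln T\le2c/\Delta_x^2$ for every $x\ne x^\star$.

An almost sure bound does not control expected regret. For that, we tune to the budget. Put $L=\ln T$, and use the constant values
$$N=\big\lceil 1/\bar F(\sqrt{2L}+L^{2/5})\big\rceil=T^{1+o(1)},\qquad k=\lceil L\rceil .$$

**Theorem 3 (Optimal expected regret).** Suppose Assumption 1 holds, and the critic is the posterior for independent standard normal priors and unit noise variance. With this tuning and any $G\ge1$, both exact and voted ascent satisfy
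$$\limsup_{T\to\infty}\frac{\mathbb E R_T}{\ln T}\le\sum_{x\ne x^\star}\frac2{\Delta_x}.$$

For unit Gaussian noise and $J^\star<1$, the right side is the Lai–Robbins lower bound. No policy with subpolynomial expected regret on all instances has a smaller constant, even if it may jump to any prompt.

## 7 Case Study: Four Prompts

Consider the path $a - z - y - x^\star$, with $J(a)=j\in(0,1)$, $J(z)=J(y)=0$ and $J^\star=1$. Here $\kappa=1/(1-j)$.

| $j$ | 0.8 | 0.9 | 0.99 |
|---|---|---|---|
| $c^\star$ | 1.78 | 4.26 | 49.25 |

Below the threshold, the regret on this path is of the largest possible order.

**Theorem 4 (Linear regret).** Under Assumptions 1–3, suppose $j>\sqrt{c/(1+c)}$. For every $G\ge1$, Best-of-N ascent satisfies
$$\limsup_{T\to\infty}\frac{R_T}{T}\ge\frac{1-j}2\quad\text{almost surely},\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathbb E R_T}{T}>0 .$$

Every prompt, including $x^\star$, is evaluated infinitely often (Lemma 4). The search finds the optimum repeatedly and then loses access to it.

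## 8 Conclusion

Best-of-N ascent has a sharp, instance-dependent requirement on the number of candidates, and no polynomial schedule meets it on all instances. Constant and superpolynomial schedules do not give logarithmic regret either (Remark 1). Voting restores the guarantee of exact UCB ascent.

These results are asymptotic, for one trajectory on a fixed finite space, and they do not bear on TextBO's ten-iteration experiments. Theorem 1(a) is an almost sure statement only. We leave open the case $c=c^\star$, unbounded subpolynomial or irregular schedules, and unvoted ascent with $N$ tuned to a known budget.

## Appendix A: Proofs

Except in A.4, statements hold almost surely. Implied constants and the meaning of "large $t$" may depend on the sample path. Let $q$ be the smallest positive entry of $Q$, and put $\alpha=q/8$.

We use Lévy's conditional Borel–Cantelli lemma (Williams, 1991, §12.15), abbreviated **CBC**. For adapted events $E_i$, let $S_n=\sum_{i\le n}\mathbf 1_{E_i}$ and $\hat S_n=\sum_{i\le n}\mathbb P(E_i\mid\mathcal F_{i-1})$. Almost surely, either both sequences are bounded, or both diverge and $S_n/\hat S_n\to1$.

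### A.1 Auxiliary lemmas

*Proof of Lemma 1.* Let the prior be $N(\mu_0,\Sigma)$, and let $s_1,s_2$ be the extreme eigenvalues of $\Sigma^{-1}$. The posterior precision $P=\Sigma^{-1}+\operatorname{diag}(n_t)$ lies between $\operatorname{diag}(n_t+s_1)$ and $\operatorname{diag}(n_t+s_2)$. Inverting gives the variance bounds.

Next, $\mu_t-J=P^{-1}v$, where $v$ is $\Sigma^{-1}(\mu_0-J)$ plus the vector of noise sums. By Cauchy–Schwarz and the law of the iterated logarithm,
$$\frac{|\mu_t(x)-J(x)|^2}{\sigma_t(x)^2}\le v^\top P^{-1}v\le\sum_z\frac{v(z)^2}{n_t(z)+s_1}=O(\ln\ln t).\qquad\square$$

We record three elementary facts. First, $\beta_t^2\sim2c\ln t$, so for fixed $r>0$,
$$N_t\bar F(r\beta_t)=t^{c(1-r^2)+o(1)}.\tag{1}$$

Second, $\mu_t+r\beta_t\sigma_t=J+(r+o(1))\beta_t\sigma_t$. This is eventually at least $J$, and
$$\min\{\mu_t+r\beta_t\sigma_t,\,2\}=\min\{J+r\beta_t/\sqrt{n_t+1},\,2\}+o(1).\tag{2}$$
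Indeed, both minima eventually equal 2 where $n_t<\beta_t$, and $\sigma_t\sqrt{n_t+1}=1+o(1)$ elsewhere. The minimum on the right differs from $V_t$ by at most $2|r-1|$.

Third, for $h>J(x)$,
$$\#\{t\le T:\pi_t=x,\ V_t(x)\ge h\}\le\beta_T^2/(h-J(x))^2.\tag{3}$$
Call an evaluation of $x$ *$\epsilon$-optimistic* if $V_t(x)\ge J(x)+\epsilon$. By (3), there are $O(\ln T)$ of these up to time $T$. Writing $\ell(x)=\liminf_tV_t(x)$, we also get, for $h\le1$:
$$\text{if only }o(\beta_T^2)\text{ evaluations of }x\text{ up to }T\text{ occur below level }h,\text{ then }\ell(x)\ge h.\tag{4}$$

**Lemma 2 (One step).** Fix $\eta\in(0,1)$.

(a) There is $\gamma>0$ such that, for large $t$, each step of iteration $t$ is $\eta$-good with conditional probability at least $1-t^{-\gamma}$.

(b) For large $t$, every step $x\to x'$ satisfies $V_t(x')\ge J(x')+\rho\,(\max_{\mathcal N(x)}J-J(x'))-\eta$.

(c) Consider a family of steps, with membership determined before each step is taken. On the event that it has $T^{o(1)}$ members up to iteration $T$, all but finitely many are $\eta$-good.

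*Proof.* Some candidate has $\xi_i>r\beta_t$ with probability at most $N_t\bar F(r\beta_t)$. Some prompt of $\mathcal N(x)$ has no candidate with $\xi_i\ge r'\beta_t$ with probability at most $K\exp(-qN_t\bar F(r'\beta_t))$. Outside these events,
$$\mu_t(x')+r\beta_t\sigma_t(x')\ge\mu_t(z)+r'\beta_t\sigma_t(z)\qquad\text{for all }z\in\mathcal N(x).$$

For (a), take $r=1+\eta/5$ and $r'=1-\eta/5$, and apply (1) and (2).

For (b), take $r'=1/2$ and $r$ slightly above $1/\rho$. Then $c(1-r^2)<-1$, so the failure probabilities are summable. The right side is eventually at least $J(z)$, and (2) gives the claim.

For (c), the sum of $t^{-\gamma}$ over the family is finite, so CBC applies. $\square$

**Lemma 3 (Winning probability).** Let $S\subseteq\Pi$, and suppose $A_t\le\theta$ on $\mathcal N(u)\setminus S$. For $y\in S\cap\mathcal N(u)$, put $p_y=\bar F\big((\theta-\mu_t(y))/\sigma_t(y)\big)$. A step from $u$ lands in $S$ with probability at least $\alpha\min\{1,N_tp_y\}$. This bound equals $\alpha$ if $A_t(y)\ge\theta$.

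*Proof.* A given candidate lies outside $S$ and scores above $\theta$ with probability at most $1/N_t$. So none does with probability at least $1/4$. Conditionally on this, the candidates remain independent, and each equals $y$ and scores above $\theta$ with probability at least $qp_y$. Finally, $1-e^{-qN_tp_y}\ge\frac q2\min\{1,N_tp_y\}$. $\square$

An iteration *departs from* $v$ if it starts at $v$ and visits another prompt. Let $D_T(v)$ count these iterations up to $T$. Call $v$ *contested* in iteration $t$ if another prompt $x\in\mathcal N(v)$ has $A_t(x)\ge A_t(v)$.

**Lemma 4 (Departures).**

(a) $D_T(v)=O(1+\#\{t\le T:\pi_{t-1}=v\ne\pi_t\})$.

(b) $D_T(x^\star)=O(\ln T)$, and only $O(\ln T)$ iterations start at $x^\star$ while it is contested.

(c) Every prompt is evaluated infinitely often.

*Proof.* Let $E_t$ be the event that iteration $t$ starts at $v$ and ends at some $x\ne v$, where either $A_t(x)\ge A_t(v)$ or the last step is $v\to x$. Suppose the iteration starts at $v$, and put $\theta=A_t(v)$.

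If $v$ is contested, apply Lemma 3 at each step with $S=\{x\ne v:A_t(x)\ge\theta\}$. This shows that $E_t$ has conditional probability at least $\alpha^G$.

Otherwise, Lemma 3 with $S=\{v\}$ shows that a step stays at $v$ with probability $1-p\ge\alpha$. A departure then has probability at most $Gp$, while $E_t$ has probability at least $\alpha^{G-1}p$.

By CBC, departures and contested starts both number $O(1+\sum_{t\le T}\mathbf 1_{E_t})$. This proves (a).

For $v=x^\star$ and large $t$, the evaluation on $E_t$ is $(\rho\Delta_{\min}/2)$-optimistic. This follows from (2) if $A_t(x)\ge A_t(x^\star)\ge J^\star$, and from Lemma 2(b) otherwise. So (3) gives (b).

For (c), suppose the set $S$ of prompts evaluated finitely often is nonempty. Since $A_t/\beta_t=\sigma_t+o(1)$, eventually $\min_SA_t>\max_{\Pi\setminus S}A_t$. Some $v\notin S$ is adjacent to $S$. Infinitely many iterations start at $v$, and by Lemma 3 each late one ends in $S$ with probability at least $\alpha^G$. Applying CBC to each of the finitely many possible sets $S$ gives a contradiction. $\square$

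**Lemma 5 (The moat forms).** Let $y\in M$. Along the times $T$ with $n_T(x^\star)\ge T/2$, we have $n_T(y)\ge(2(1+c)-o(1))\ln T/\Delta_y^2$. Equivalently, $V_T(y)\le m_y+o(1)$.

*Proof.* Fix $\epsilon\in(0,1)$. Suppose that $n_T(y)\le2(1+c-\epsilon)\ln T/\Delta_y^2$ at arbitrarily large such times.

By Lemma 4(b), at least $T/5$ iterations $t<T$ start at an uncontested $x^\star$ with $n_t(x^\star)\ge T/4$. In these iterations $t\ge T/4$ and $\theta=A_t(x^\star)=J^\star+o(1)$. Assumption 2 gives
$$\frac{\theta-\mu_t(y)}{\sigma_t(y)}\le\sqrt{(2(1+c-\epsilon)+o(1))\ln T},$$
so $N_tp_y\ge T^{-1+\epsilon-o(1)}$.

Apply Lemma 3 with $S=\{x^\star\}$ for the first $G-1$ steps, and with $S=\{y\}$ for the last. Each of these iterations evaluates $y$ with conditional probability at least $T^{-1+\epsilon-o(1)}$. By CBC, $n_T(y)\ge T^{\epsilon-o(1)}$, a contradiction. $\square$

The *height* of the walk during iteration $t$ is $V_t$ of its current prompt. An *$\eta$-descent* is a segment of the walk whose steps are all $\eta$-good and whose last height is at least $2K\eta$ below its first. A segment may span many iterations.

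**Lemma 6 (Descents are scarce).** During any $\eta$-descent, the level of some prompt falls by at least $\eta$. Under any selection rule, there are $o(\beta_T^2)$ non-overlapping $\eta$-descents up to iteration $T$.

*Proof.* Let $v_1$ be the first prompt of the segment. Let $v_{i+1}$ be the prompt entered just after the segment's last visit to $v_i$, and continue until the segment ends. These prompts are distinct. There are thus at most $K-1$ connecting steps, and each loses at most $\eta$ because $v_i\in\mathcal N(v_i)$.

The remaining loss is at least $(K+1)\eta$. It is the sum over $i$ of the fall in the level of $v_i$ between its entry and its last visit. One of these falls is at least $\eta$.

Finally, $V_{t+1}(x)-V_t(x)\le2\ln(\beta_{t+1}/\beta_t)$ and $0\le V_t\le2$. So each level has total downward variation at most $2+2\ln(\beta_T/\beta_1)=o(\beta_T^2)$. $\square$

For the next two lemmas, fix a number $\lambda_C<J^\star$ for each basin. Call a step *active* if it starts in $M$, or starts in a basin $C$ at height at least $\lambda_C$.

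**Lemma 7 (Optimism propagates).** On the event that there are $T^{o(1)}$ active steps up to iteration $T$:

(a) $\ell(y)\ge m_y$ for all $y\in M$.

(b) If $\lambda\in(\lambda_C,J^\star]$ and $\ell(z)\ge\lambda$ for some $z\in C\cup\partial C$, then $\ell\ge\lambda$ throughout $C$.

*Proof.* Fix a small $\eta$. By Lemma 2(c), all late active steps are $\eta$-good. In particular, every late step from $M$ lands at height at least $J^\star-\eta$. This includes every late entry into a basin.

(a) Take $\eta$ so small that $h=J^\star-(2K+1)\eta$ exceeds $m_y$ and every $\lambda_C$. Consider two consecutive late evaluations of $y$ below level $m_y-\eta$. The step into the second does not start in $M$. By Lemma 2(b), it does not start at $x^\star$ either. So it starts in a basin.

The walk last entered that basin after the first of the two evaluations, at height at least $J^\star-\eta$. From that entry until the height is first at most $h$, all steps are active. This segment is an $\eta$-descent. Lemma 6 and (4) give $\ell(y)\ge m_y-\eta$. Let $\eta\downarrow0$.

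(b) Since $C$ is connected, it suffices to treat $b\in C$ adjacent to $z$. Take $\eta$ so small that $h=\lambda-(2K+2)\eta>\lambda_C$. Call an evaluation of $b$ *low* if it occurs below level $h$.

By Lemma 2(a) and CBC, at least half of the low evaluations, up to $O(1)$, are immediately followed by an $\eta$-good step. For large $t$, that step lands at height at least $V_t(z)-\eta\ge\lambda-2\eta$.

Consider the segment from this landing to the next low evaluation. If it is not contained in $C$, start instead at its last entry into $C$, where the height is also at least $\lambda-2\eta$. Stop when the height is first at most $h$. All steps of this segment are active, so it is an $\eta$-descent. Lemma 6 and (4) give $\ell(b)\ge h$. Let $\eta\downarrow0$. $\square$

**Lemma 8 (Active steps are few).** If $\lambda_C>\max_{C\cup\partial C}J$ for every basin, then there are $O(\ln T)$ active steps up to iteration $T$.

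*Proof.* Let $2\epsilon$ be the minimum of $\Delta_{\min}$ and the numbers $\lambda_C-\max_{C\cup\partial C}J$. Put $\eta=\epsilon/G$. Call an iteration *clean* if it has an active step, and all its steps from the first active one onward are $\eta$-good. By Lemma 2(a), a late iteration with an active step is clean with conditional probability at least $1/2$. By CBC, it suffices to count clean iterations.

If one of those good steps starts in $M$, the iteration ends at height at least $J^\star-\epsilon$. Otherwise they all start in one basin $C$, and the iteration ends in $C\cup\partial C$ at height at least $\lambda_C-\epsilon$. In both cases, the evaluation is $\epsilon$-optimistic or is an evaluation of $x^\star$.

There are $O(\ln T)$ iterations of the first kind, by (3). An iteration of the second kind either departs from $x^\star$ or arrives there from another starting prompt. Any two such arrivals are separated by a departure. So there are at most $2D_T(x^\star)+1=O(\ln T)$ of them. $\square$

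### A.2 Proof of Theorem 1

(a) Since $c>c^\star$, we have $m_C>\max_CJ$. Also $m_C\ge m_y>J(y)$ for $y\in\partial C$. Choose $\lambda_C$ strictly between $\max_{C\cup\partial C}J$ and $m_C$.

Lemmas 8 and 7(a) give $\ell(y)\ge m_y$ on $M$. Lemma 7(b), started at a prompt of $\partial C$ that attains $m_C$, gives $\ell\ge m_C$ on $C$. Every suboptimal prompt therefore has $\ell(x)>J(x)$, so $n_T(x)=O(\ln T)$. Lemma 5 now applies at all large times and gives $V_T(y)\to m_y$. This is the first limit.

Suppose $\ell(x)>m_C$ for some $x\in C$. By Lemma 7(b), $\ell\ge\lambda$ on $C$ for some $\lambda>m_C$. All late steps from $C$ are then active, hence $\eta$-good for any fixed $\eta$. They cannot land in $\partial C$, where levels are at most $m_C+o(1)$. But the walk leaves $C$ infinitely often, by Lemma 4(c). Hence $\ell=m_C$ on $C$, which is the second limit.

(b) Since $c<c^\star$, some basin $C$ contains a prompt $a$ with $J(a)>m_C$. We show that the event $R_T=T^{o(1)}$ has probability zero.

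Take $\lambda_{C'}=-1$ for every basin $C'$, so that all steps from suboptimal prompts are active. An iteration containing such a step either starts at a suboptimal prompt or departs from $x^\star$. On our event, Lemma 4(b) shows that there are $T^{o(1)}$ of these.

Since $\ell(a)\ge J(a)$, Lemma 7(b) gives $\ell\ge J(a)$ on $C$. Lemma 5 gives $V_t\le m_C+o(1)$ on $\partial C$. By Lemma 2(c), the walk leaves $C$ only finitely often. This contradicts Lemma 4(c). $\square$

### A.3 Proof of Theorem 2

Fix a small $\eta>0$. By (2), all late steps of exact ascent are $\eta$-good. A plurality winner has at least $k_t/K$ votes. By Lemma 2(a), a voted step therefore fails to be $\eta$-good with conditional probability at most $2^{k_t}t^{-\gamma k_t/K}$, which is eventually below $t^{-2}$. So all late voted steps are $\eta$-good too.

Suppose $\ell(z)\ge J^\star$ and $b\in\mathcal N(z)$. Every late step from $b$ lands at height at least $J^\star-2\eta$. Hence consecutive late evaluations of $b$ below level $J^\star-(2K+2)\eta$ are separated by an $\eta$-descent. By Lemma 6 and (4), letting $\eta\downarrow0$, we get $\ell(b)\ge J^\star$.

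Starting from $x^\star$, connectivity gives $\ell\ge J^\star$ everywhere. This is the claim. $\square$

### A.4 Proof of Theorem 3

Here $\beta=\sqrt{2L}+L^{2/5}+o(1)$ is constant during the run, and all implied constants are deterministic. Let $Z_x(n)$ be the sum of the first $n$ noise terms at $x$. After $n$ evaluations of $x$, its uncertainty is $(n+1)^{-1/2}$ and its acquisition value is
$$u_x(n)=J(x)+\frac{Z_x(n)-J(x)}{n+1}+\frac\beta{\sqrt{n+1}}.$$
In this proof the level is $V_t=\min\{A_t,1\}$. The first assertion of Lemma 6 still holds, with the same proof.

**A likely event.** With probability $1-o(1/T)$, the following hold:

1. $Z_x(n)\ge-(\beta-\frac12L^{2/5})\sqrt n$ for all $x$ and all $n\le L^2$.
2. $|Z_x(n+d)-Z_x(n)|\le3\sqrt{Ld}$ for all $x$ and all $0\le n<n+d\le T$.
3. Every step $x\to x'$ has $A_t(x')+\sigma_t(x')\ge\max_{\mathcal N(x)}(A_t-\sigma_t)$.

By sub-Gaussian union bounds, the first two fail with probability at most $KL^2e^{-L-L^{9/10}/2}$ and $2KT^{-5/2}$.

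The third is automatic for exact ascent. For a single Best-of-N selection, use the argument of Lemma 2 with thresholds $\beta\pm1$. Since $\bar F(s+1)\le e^{-s}\bar F(s)$, the winner violates the inequality with probability at most $e^{-\beta}+K\exp(-qe^{\beta-1})\le2e^{-\beta}$. A voted step therefore violates it with probability at most $2^k(2e^{-\beta})^{k/K}\le T^{-3}$ for large $T$.

Work on this event. Fix $\eta>0$, and let $T$ be large.

**Steps are good.** Property 1 gives
$$u_x(n)\ge J(x)+\frac{\frac12L^{2/5}-1}{\sqrt{n+1}}\qquad(n\le L^2).$$
Thus $A_t-\sigma_t\ge1$ at every prompt with at most $n_0=\lfloor L^{4/5}/10\rfloor$ evaluations. At all other prompts, $\sigma_t\le n_0^{-1/2}$. So property 3 makes every step $\eta$-good. The same display, together with property 2 for $n>L^2$, gives $V_t(x^\star)\ge J^\star-\eta$ throughout.

**Levels move slowly.** Property 2 gives $|Z_x(n)|\le3\sqrt{Ln}$. For $n\ge n_0$ and an absolute constant $B$, it follows that
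$$|u_x(n+d)-u_x(n)|\le B\sqrt{L\min\{d,n\}}\,/\,n.$$
For $d\le n$, this holds because the difference is $O(\sqrt{Ld}/n+d\sqrt L/n^{3/2})$. For $d>n$, both values are within $O(\sqrt{L/n})$ of $J(x)$.

Levels equal 1 up to count $n_0$, so a fall of $\eta$ may be taken to start at a count $n\ge n_0$. By the display, it must start at $n=O(L)$ and use $d=\Omega(n_0^2/L)=\Omega(L^{3/5})$ evaluations. Each prompt therefore has $O(L^{2/5})$ non-overlapping falls of size $\eta$. By Lemma 6, the run has $O(L^{2/5})$ non-overlapping $\eta$-descents.

**Propagation.** Suppose $V_t(z)\ge\lambda$ throughout, and let $b\in\mathcal N(z)$. Put $h=\lambda-(2K+1)\eta$. Consecutive evaluations of $b$ below level $h$ are separated by an $\eta$-descent, so there are $O(L^{2/5})$ of them.

The level of $b$ starts at 1, and one evaluation moves it by less than $\eta$. To reach $h-2\eta$, it would have to fall by $\eta$ while staying below $h$. This takes $\Omega(L^{3/5})$ evaluations below $h$, which is too many. Hence $V_t(b)\ge\lambda-(2K+3)\eta$ throughout. By induction from $x^\star$, all levels stay at least $J^\star-\epsilon$, where $\epsilon=K(2K+3)\eta$.

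**Counting.** Take $\eta$ so small that $2\epsilon<\Delta_{\min}$. On our event, a prompt $x\ne x^\star$ is evaluated at most $\#\{n\ge0:u_x(n)\ge J^\star-\epsilon\}$ times. For $n\ge\beta^2/(\Delta_x-2\epsilon)^2$, that inequality requires $Z_x(n)\ge\epsilon n$, which has probability at most $e^{-\epsilon^2n/2}$. The complement of our event contributes $o(1)$ to the expectation. Thus
$$\mathbb E\,n_{T+1}(x)\le\frac{\beta^2}{(\Delta_x-2\epsilon)^2}+O(\epsilon^{-2}).$$
Multiply by $\Delta_x/L$ and sum over $x$. Let $T\to\infty$, and then $\eta\downarrow0$. $\square$

### A.5 Proof of Theorem 4

**The valley is rarely visited.** Every neighborhood contains $a$ or $x^\star$. By Lemma 2(b), late evaluations of $y$ and $z$ occur at level at least $\rho j/2$. By (3),
$$n_T(y),\ n_T(z)\le B\ln T\quad\text{for large }T,\qquad B=9c/(\rho j)^2.$$

An iteration that starts elsewhere and ends at $a$ either starts in $\{y,z\}$ or departs from $x^\star$. There are $O(\ln T)$ of these, and so $O(\ln T)$ iterations start at $a$ and end elsewhere. Lemma 4(a) gives $D_T(a)=O(\ln T)$. Hence there are $O(\ln T)$ steps from $\{y,z\}$. By Lemma 2(c), for any fixed $\eta$, all late ones are $\eta$-good.

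**A grid of times.** Choose $r>1$ with $\rho\sqrt r<j$. Choose positive integers $i_1<i_2$ with
$$2cr^{i_1}>4B,\qquad 2r^{i_2}>Br^{i_1}.$$
Put $I=i_2+1$ and $T_i=\lceil T^{r^i}\rceil$ for $0\le i\le I$. We claim that, for every large $T$, some $i\le I$ has $n_{T_i}(x^\star)<T_i/2$. Suppose not.

**The way back is closed.** Lemma 5 applies at every $T_i$. So for $t\in[T_i,T_{i+1}]$,
$$V_t(y)\le\frac{\beta_{T_{i+1}}}{\beta_{T_i}}(\rho+o(1))=\rho\sqrt r+o(1).$$
Since $a\in\mathcal N(z)$ and $V_t(a)\ge j$, no step goes from $z$ to $y$ during iterations $[T,T_I]$.

**The walk crosses.** Lemma 5 gives $n_{T_{i_2}}(y)\ge2r^{i_2}\ln T>n_{T_{i_1}}(y)$. So some iteration $t\in(T_{i_1},T_{i_2}]$ starts at $y$. If $z$ has not been visited since iteration $T$ began, then $n_t(z)\le B\ln T$, and the choice of $i_1$ gives $V_t(z)=2$. Meanwhile $V_t(x^\star)=1+o(1)$ and $V_t(y)<1$, so the first step goes to $z$.

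In either case the walk visits $z$ during $[T,T_{i_2}]$. It then stays in $\{a,z\}$ through iteration $T_I$. Hence $n_{T_I}(x^\star)\le T_{i_2}<T_I/2$, a contradiction. This proves the claim.

The claim gives
$$\liminf_{T\to\infty}\ \max_{i\le I}\frac{R_{T_i}}{T_i}\ge\frac{1-j}2\quad\text{almost surely},$$
which is the first assertion. The grid is deterministic, so Fatou's lemma gives $\liminf_T\sum_{i\le I}\mathbb E R_{T_i}/T_i\ge(1-j)/2$. Therefore $\limsup_T\mathbb E R_T/T\ge(1-j)/(2I+2)$. $\square$

**Remark 1 (Edge cases).** If $N$ is constant, every iteration evaluates a suboptimal prompt with conditional probability at least $q^N$, so regret is linear.

If $\ln N_t/\ln t\to\infty$, the event $R_T=O(\ln T)$ has probability zero on every instance. On that event, $A_t(y)-A_t(x^\star)\to\infty$ for $y\in M$, so $x^\star$ is eventually always contested. By Lemma 3, each late iteration that starts at $x^\star$ ends elsewhere with probability at least $\alpha^G$. CBC then gives linear regret, a contradiction.
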